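# Equivalence of Gaussian measures for Matérn random fields observed along a curve and along a line

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Matérn Gaussian random field on $\mathbb R^d$ with smoothness $\nu$ is observed along a curve of finite length, parametrized by arc length. For every $\nu>0$, this article determines exactly when the resulting law is equivalent to that of the same field along a line segment. The curve must be simple. Its unit tangent must lie in $W^{1/4,4}$ if $\nu<3/4$, have a finite explicit fourfold energy if $3/4\le\nu\le1$, and lie in $H^{\nu-1/2}$ if $\nu>1$. Otherwise the two laws are orthogonal. The same criterion holds for the nonstationary Matérn covariance function with smooth local matrices, when arc length is measured in the metric that these matrices define. Under the criterion, almost sure limits and rates in probability pass from straight transects to curved ones.

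**MSC2020 subject classifications:** Primary 62M30; secondary 60G30.

**Keywords and phrases:** Curved line transect sampling, equivalence of Gaussian measures, fixed-domain asymptotics, knot energy, Matérn covariance function.

## 1. Introduction

Let $X(x)$, $x\in\mathbb R^d$, be a centered Gaussian random field with the Matérn covariance function $K_M(x,y)=F(\|x-y\|^2)$, where $\nu,\sigma,\alpha>0$ and

$$F(q)=\frac{\sigma^2(\alpha\sqrt q)^\nu}{2^{\nu-1}\Gamma(\nu)}\mathcal K_\nu(\alpha\sqrt q)=\frac{\sigma^2}{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u-\alpha^2q/(4u)}du.\tag{1}$$

Given positive definite matrices $\Sigma_x$, put $\Sigma_{x,y}=(\Sigma_x+\Sigma_y)/2$. The nonstationary version of Paciorek and Schervish [14] is

$$K_P=\Lambda F(Q),\qquad \Lambda(x,y)=\frac{|\Sigma_x|^{1/4}|\Sigma_y|^{1/4}}{|\Sigma_{x,y}|^{1/2}},\qquad Q(x,y)=(x-y)^\top\Sigma_{x,y}^{-1}(x-y).\tag{2}$$

Let $\gamma:[0,1]\to\mathbb R^d$ be a curve with tangent $T=d\gamma/dt$. Write $\mathbb P_\gamma$ for the law of $X\circ\gamma$ on $C[0,1]$. Write $\mathbb P_0$ for the centered Gaussian law with covariance $F((s-t)^2)$, which is what a straight transect produces under $K_M$. Taking the length to be 1 only rescales $\alpha$.

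Wen, Sun and Loh [17], following Loh [12], estimate $\nu$ from observations along $\gamma$. They note that curved line transect sampling has little supporting theory. They extend the analysis of quadratic variations from lines to curves by Taylor expansion, for simple $C^N$ curves with $N\ge2\nu+6$.

This article asks when such an extension is needed at all. *For which curves can the values of the field reveal with certainty that the transect is not straight?* If $\mathbb P_\gamma$ and $\mathbb P_0$ are equivalent, written $\mathbb P_\gamma\equiv\mathbb P_0$, then they cannot, and every almost sure result for a line holds on the curve.

Theorem 1 answers the question for all $\nu$ and $d$, assuming only that $\gamma$ is parametrized by arc length. For $\nu<3/4$ the answer does not depend on $\nu$: equivalence holds if and only if $\gamma$ is simple and

$$\iint\frac{\|T(s)-T(t)\|^4}{|s-t|^2}\,ds\,dt<\infty,\tag{3}$$

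that is, $T\in W^{1/4,4}$. Informally, where $T$ oscillates by $\theta$, the chord is shorter than the arc by a fraction of order $\theta^2$, which carries information of order $\theta^4$. Summing over locations and scales gives (3). The slope of the field across the transect also couples distant bends. This second effect changes the answer from $\nu=3/4$ onward.

Equivalence of Matérn measures has mostly been studied by changing the parameters on a fixed domain. See [19, 1, 15] for $K_M$, [7] for general stationary power-law models, [6] for variable coefficients and [11] for compact manifolds. Rosa et al. [16] compare intrinsic and restricted Matérn priors on smooth manifolds through their contraction rates. Here the parameters are fixed, and the curve varies and may be rough.

The closest result known to us is that of Fan and Sung [9]. They show that a quasisymmetric reparametrization of the circle preserves the measure class of the log-correlated field exactly when it is in the Weil–Petersson class. Their proof uses the symplectic structure of $H^{1/2}$, which is not available here.

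The classes that arise have appeared in geometry. Blatt [4] shows that a simple closed curve satisfies (3) exactly when it has finite O'Hara knot energy $\iint(\text{chord}^{-1}-\text{arc}^{-1})^2$. Closed chord-arc planar curves with $T\in H^{1/2}$ are the Weil–Petersson curves [3]. At $\nu=1$ the condition $T\in H^{1/2}$ turns out to be necessary but not sufficient.

Section 2 sets out the notation, the conditions and two propositions. Sections 3 and 4 treat $K_M$ and $K_P$ respectively, and Section 5 gives examples. The main proofs are in Appendices A to D.

## 2. Some preliminary results

Curve parameters range over $[0,1]$, and $[s,t]$ is the interval with endpoints $s,t$ in either order. Constants $C$ may depend on the model and the curve, but not on points or scales. We write $f\asymp g$ if $f\le Cg$ and $g\le Cf$. Put

$$r=\nu+1/2,\qquad\mathcal H=H^r[0,1],\qquad\mathcal M=\mathcal H\otimes\mathcal H,$$

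where $\otimes$ is the Hilbert tensor product. For $\nu\le1$ and $0<h\le2$, define

$$w(h)=\begin{cases}h^{2\nu-2},&\nu<1,\\ \log(e/h),&\nu=1,\end{cases}\qquad W(h)=w(h)^2h^{2-4\nu}.$$

Thus $W(h)=h^{-2}$ if $\nu<1$. By (1), $-F'$ is positive and decreasing, and for $\nu\le1$ and $h,q\in(0,1]$,

$$-F'(h^2)\asymp w(h),\qquad|F^{(n)}(q)|\le C_nq^{\nu-n}\quad(n\ge2).\tag{4}$$

If $\nu<1$, then $-F'(q)\sim c_\nu q^{\nu-1}$ as $q\to0$, with $c_\nu>0$. For every $\nu$, subtracting the Taylor polynomial $p$ of degree $\lceil\nu\rceil-1$ gives, for bounded $q>0$,

$$F=p+S,\qquad|S^{(n)}(q)|\le C_nq^{\nu-n}\log(2+1/q)\quad(n\ge0).\tag{5}$$

For four parameters $s,s',t,t'$, let $\rho$ be their diameter and put

$$\delta=|s-s'|,\quad\varepsilon=|t-t'|,\quad a=T(s)-T(s'),\quad b=T(t)-T(t').$$

For $1/2<\nu\le1$, let $d\lambda(s,s')=\delta^{-2\nu}ds\,ds'$. The squared norm of $H^{r-1}$ is then $\int f^2+\int\{f(s)-f(s')\}^2d\lambda$. Define

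$$\mu(J)=\int_{J^2}\|a\|^2d\lambda,\qquad E_\nu=\iint w(\rho)^2\|a\|^2\|b\|^2\,d\lambda(s,s')\,d\lambda(t,t').$$

**Condition 1.** $\gamma$ is Lipschitz and $\|T\|=1$ almost everywhere. We fix a Borel version of $T$ of norm 1 everywhere. □

**Condition 2.** $\gamma$ is simple, that is, injective, and

- (a) if $0<\nu<3/4$, then (3) holds;
- (b) if $3/4\le\nu\le1$, then $E_\nu<\infty$;
- (c) if $\nu>1$, then $T\in H^{\nu-1/2}[0,1]$. □

We use four standard facts.

**(F1)** Centered Gaussian laws with covariances $K_0,K_1$ are equivalent or orthogonal. They are equivalent if and only if their reproducing kernel Hilbert spaces (RKHS) coincide as sets and $K_1-K_0$ belongs to the tensor square of that space. This is the Feldman–Hájek theorem; see [5], Section 6.4.

**(F2)** The RKHS of $K_M$ is $H^{\nu+d/2}(\mathbb R^d)$ and that of $\mathbb P_0$ is $\mathcal H$, with equivalent norms ([18], Chapter 10). The RKHS of $K(\gamma(s),\gamma(t))$ consists of the functions $f\circ\gamma$ with $f$ in the RKHS of $K$.

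**(F3)** Restriction to the diagonal maps $\mathcal M$ boundedly into $\mathcal H$. This follows from the Cauchy–Schwarz inequality and $\int\langle\eta\rangle^{-2r}\langle\xi-\eta\rangle^{-2r}d\eta\le C\langle\xi\rangle^{-2r}$, where $\langle\xi\rangle^2=1+\xi^2$. Hence $\mathcal H$ and $\mathcal M$ are algebras.

**(F4)** If $\gamma\in\mathcal H$ is Lipschitz, then $\|f\circ\gamma\|_{\mathcal H}\le C_\gamma\|f\|_{C^{\lceil r\rceil}}$. For a given Lipschitz constant, $C_\gamma$ is bounded if $\nu\le1/2$, is at most $C(1+\|T\|_{H^{r-1}})$ if $1/2<\nu\le1$, and depends only on a bound for $\|T\|_{H^{r-1}}$ if $\nu>1$. This follows by induction from $(f\circ\gamma)'=(\nabla f\circ\gamma)\cdot T$. Taking tensor squares, $G(\gamma(s),\gamma(t))$ has $\mathcal M$-norm at most $CC_\gamma^2$ for $G$ in a bounded subset of $C_c^\infty$.

Under Condition 1, write $h=|t-s|$ and

$$\tau(s,t)=\frac{\gamma(t)-\gamma(s)}{t-s},\qquad q=h^2\|\tau\|^2,\qquad D(s,t)=F(q)-F(h^2).$$

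The variance of $T$ on $[s,t]$ is $g(s,t)=1-\|\tau\|^2$, and

$$e(s,t):=h^2-q=h^2g=\frac12\iint_{[s,t]^2}\|T(u)-T(v)\|^2du\,dv.$$

If $\gamma$ is simple and $g\to0$ uniformly as $h\to0$, then $\gamma$ is bi-Lipschitz by compactness. Finally, put

$$\beta(s,t)=\|\tau(s,\tfrac{s+t}2)-\tau(s,t)\|,\qquad A_\nu=\iint\|T(s)-T(t)\|^4W(h)\,ds\,dt.$$

For $\nu<1$, $A_\nu$ is the integral in (3).

**Proposition 1.** *Suppose Condition 1 holds and $X$ has covariance $K_M$. Then $\mathbb P_\gamma\equiv\mathbb P_0$ if and only if $\gamma$ is simple and $D\in\mathcal M$. In that case $\gamma$ is bi-Lipschitz, $\gamma\in\mathcal H$, $g\to0$ uniformly as $h\to0$, and $f\mapsto f\circ\gamma$ maps $H^{\nu+d/2}(\mathbb R^d)$ boundedly onto $\mathcal H$.*

**Proposition 2.** *Suppose Condition 1 holds and $\nu\le1$.*

(i) *$A_\nu\asymp\iint g^2W\asymp\iint\beta^4W$. If these are finite, then $g\to0$ uniformly as $h\to0$.*

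(ii) *If $\nu>1/2$, then*

$$E_\nu\asymp\int_0^2\!\!\int_{\mathbb R}\mu([x,x+\ell]\cap[0,1])^2\,\ell^{2\nu-4}w(\ell)\,dx\,d\ell.\tag{6}$$

*If also $\mu([0,1])<\infty$, then $E_\nu\asymp\iint w(\rho)^2(a\cdot b)^2d\lambda\,d\lambda$.*

(iii) *$A_\nu\le CE_\nu$ if $\nu>1/2$, and $E_\nu\le CA_\nu$ if $1/2<\nu<3/4$.*

Part (i) is a weighted form of the mean oscillation description of Besov spaces; cf. [8].

## 3. Isotropic Matérn random fields

**Theorem 1.** *Let $\nu>0$, let $X$ have covariance $K_M$, and suppose Condition 1 holds. If Condition 2 holds, then $\mathbb P_\gamma\equiv\mathbb P_0$. Otherwise $\mathbb P_\gamma$ and $\mathbb P_0$ are orthogonal.*

Paths are continuous, so the same dichotomy holds for observations on any countable dense subset of $[0,1]$.

The usual route to orthogonality is to find a quadratic variation that separates the two laws. Here a difficulty arises because second-order differences annihilate perturbations of the form $c(s-t)^2$, while first-order differences are too strongly dependent when $\nu\ge3/4$. Lemma 1 gets around this by showing that a curve in a finite-dimensional space cannot produce such a perturbation. Lemma 4 then isolates the interaction between distant bends.

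## 4. Nonstationary Matérn random fields

**Condition 3.** The map $x\mapsto\Sigma_x$ is $C^\infty$, $\gamma$ is Lipschitz, and $T^\top\Sigma_\gamma^{-1}T=1$ almost everywhere. □

For smooth $\Sigma$, any rectifiable curve can be given this parametrization, after a rescaling that makes its length 1.

**Theorem 2.** *Let $\nu>0$, let $X$ have covariance $K_P$, and suppose Condition 3 holds. If Condition 2 holds, then $\mathbb P_\gamma\equiv\mathbb P_0$. Otherwise $\mathbb P_\gamma$ and $\mathbb P_0$ are orthogonal.*

Under Condition 2, then, a change of clock removes both the curvature and the nonstationarity, up to equivalence.

**Corollary 1.** *In the setting of Theorem 1 or 2, suppose Condition 2 holds, and allow $X$ a $C^\infty$ mean function $m$. Let the sites $t_{n,i}$ be deterministic or independent of $X$, and let $\hat\theta_n$ be a statistic of the pairs $(t_{n,i},X(\gamma(t_{n,i})))$. If $\hat\theta_n\to\theta$ almost surely, or $\hat\theta_n-\theta=O_p(r_n)$, when the data follow $\mathbb P_0$, then the same is true along $\gamma$.*

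*Proof.* Condition 2 gives $\gamma\in\mathcal H$, so $m\circ\gamma\in\mathcal H$ by (F4). By the Cameron–Martin theorem, the joint laws of path and sites remain equivalent. Both properties are preserved under absolute continuity. □

For example, take $K_M$ and compute the estimators of [17] with arc lengths in place of chords. Theorems 3 and 7 of [17], applied with $d=1$, then give strong consistency and the rates $O_p(n^{-1/3})$ and $O_p(n^{-1/2})$ for the respective designs. The assumption $\gamma\in C^N$, $N\ge2\nu+6$, is replaced by Condition 2. The moment bounds of [17] are not transferred by this argument, and Theorem 2 does not cover every covariance function considered there.

## 5. Examples

In this section $X$ has covariance $K_M$, $d\ge2$ and Condition 1 holds. Planar curves are described by $T=(\cos\vartheta,\sin\vartheta)$.

**Example 1 (corners).** If $T$ has distinct one-sided limits at an interior point, then (3) fails and $T$ has no continuous version. By Proposition 2(iii) and Sobolev embedding, Condition 2 fails for every $\nu$. A single corner, however slight, is detectable with certainty.

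**Example 2 (Hölder tangents).** *Let $\nu<3/2$ and $0<\theta<1$. All simple curves with $\theta$-Hölder tangent satisfy $\mathbb P_\gamma\equiv\mathbb P_0$ if and only if $\theta>\max(1/4,\nu-1/2)$.*

Sufficiency is immediate in cases (a) and (c). In case (b), insert $\mu(J)\le C|J|^{2+2\theta-2\nu}$ in (6).

For necessity, take $\vartheta(t)=\sum_{k\ge1}c_k\cos(2^{k+1}\pi t)$ with $c_k>0$ and $\sum c_k<1$, so that the curve is simple. Parseval's identity gives $\int_0^{1/2}\{\vartheta(t+h)-\vartheta(t)\}^2dt\ge c_k^2/2$ when $2^kh\in[1/4,1/2]$. Hence Condition 2 requires $\sum2^kc_k^4<\infty$ and, if $\nu>1/2$, $\sum2^{(2\nu-1)k}c_k^2<\infty$. Now take $c_k=c2^{-k\theta}$.

**Example 3 (the threshold $3/4$ is exact).** In Example 2, take $c_k=c2^{-k/4}k^{-1/2}$. Then $|\vartheta(t+h)-\vartheta(t)|\le Cc_k$ for $h\asymp2^{-k}$, so (3) holds. However, $\sum2^{k/2}c_k^2=\infty$. For this curve, equivalence holds exactly when $\nu<3/4$.

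**Example 4 ($\nu=1$).** Let $\vartheta(t)=\log\log(c/t)$ with $c$ large. Then $T\in H^{1/2}$, since $\vartheta$ is the trace of a planar $H^1$ function. The curve is simple because $g\le C/\log^2c$. But $\mu([0,\ell])\ge C^{-1}/\log(c/\ell)$, so (6) diverges and the laws are orthogonal.

## Appendix A: Proofs of Propositions 1 and 2

### Proof of Proposition 1

If $\gamma(s)=\gamma(t)$ with $s\ne t$, equality of the path values at $s$ and $t$ separates the two laws. Together with (F1), this proves necessity.

Conversely, suppose $\gamma$ is simple and $D\in\mathcal M$. The covariance of $\mathbb P_\gamma$ is then the kernel of an operator $I+\mathsf D\ge0$ on $\mathcal H$, with $\mathsf D$ Hilbert–Schmidt. Its RKHS $\mathcal H_\gamma$ is the range of $(I+\mathsf D)^{1/2}$, which is closed and of finite codimension in $\mathcal H$. By (F2), $\gamma\in\mathcal H$ and $f\mapsto f\circ\gamma$ is bounded. It remains to show that $\mathcal H_\gamma=\mathcal H$.

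Suppose not. Multiplications by the coordinates $\gamma_i$ commute and preserve $\mathcal H_\gamma$. Their adjoints therefore have a common eigenvector $u\ne0$ in the complexified annihilator of $\mathcal H_\gamma$. Let $z_i$ be the eigenvalues and put $\varphi=\sum_i|\gamma_i-z_i|^2$. Then $u(\varphi f)=0$ for all $f\in\mathcal H$.

Since $\gamma$ is simple, $\varphi$ has at most one zero $t_0$. If $f$ is smooth and vanishes near the zero set, then $f/\varphi\in\mathcal H$, so $u(f)=0$. Thus $u$ is a combination of derivatives at $t_0$, of top order $n<\nu$. If $n=0$, then $u(1)\ne0$. If $n\ge1$, then $\gamma\in C^n$ and $u$ does not annihilate $\{T(t_0)\cdot(\gamma-\gamma(t_0))\}^n$. Both functions lie in $\mathcal H_\gamma$, a contradiction.

If $\nu>1$, then $T$ is continuous and so $g\to0$. Let $\nu\le1$. The functional $u=\delta_t-\delta_s$ has squared norm at most $Ch^2w(h)$ on $\mathcal H$. If $H\in\mathcal M$ is symmetric and vanishes on the diagonal, then $-2H(s,t)=(u\otimes u)H$. Since smooth functions are dense in $\mathcal M$ and $w(h)\to\infty$,

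$$H(s,t)=o(h^2w(h))\quad\text{uniformly as }h\to0.\tag{7}$$

Apply this to $D\ge-F'(h^2)h^2g$ to get $g\to0$. □

### Proof of Proposition 2

(i) We have $\beta^2\le g$, and $g^2$ is at most the mean of $\|T(u)-T(v)\|^4$ over $[s,t]^2$. Since $\int_x^1W(h)dh/h\le CW(x)$, Fubini's theorem gives $\iint g^2W\le CA_\nu$. The same bound on $g^2$ shows that it is at most the part of $A_\nu$ over $[s,t]^2$, which proves the last assertion.

For almost every $s$,

$$\|T(s)-\tau(s,t)\|\le\sum_{k\ge0}\beta\big(s,s+2^{-k}(t-s)\big).$$

As $W(2^kh)\le4^{-k}W(h)$, the $k$th term has norm at most $2^{-k/4}(\iint\beta^4W)^{1/4}$ in $L^4(W\,ds\,dt)$. Summing, and using the symmetry in $s,t$, gives $A_\nu\le C\iint\beta^4W$.

(ii) Formula (6) follows from Fubini's theorem and $\int_\rho^2(\ell-\rho)\ell^{2\nu-4}w(\ell)d\ell\asymp w(\rho)^2$. Let $\mathsf M_J=\int_{J^2}aa^\top d\lambda$, which is nonnegative definite with trace $\mu(J)$. Replacing $\|a\|^2\|b\|^2$ by $(a\cdot b)^2$ replaces $(\operatorname{tr}\mathsf M_J)^2$ by $\operatorname{tr}(\mathsf M_J^2)$ in (6). These agree within a factor $d$.

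(iii) Write $g^2$ as a fourfold integral and integrate out the enclosing interval. This gives

$$\iint g^2W\le C\int_{[0,1]^4}\|a\|^2\|b\|^2w(\rho)^2\rho^{-4\nu}\le CE_\nu.$$

If $\nu<3/4$, choose $0<\theta<3-4\nu$. By the Cauchy–Schwarz inequality,

$$\mu(J)^2\le C|J|^{4-4\nu-\theta}\iint_{J^2}\|a\|^4\delta^{\theta-2}ds\,ds'.$$

Substituting in (6) gives $E_\nu\le CA_\nu$. □

## Appendix B: Lemmas 1 to 4

Condition 1 and $\nu\le1$ are assumed throughout this appendix, and $X$ has covariance $K_M$.

**Lemma 1.** *If $\mathbb P_\gamma\equiv\mathbb P_0$, then $A_\nu<\infty$.*

*Proof.* Extend $D$ to $H^r(\mathbb R)\otimes H^r(\mathbb R)$, and let $\Delta_h$ be the forward difference with step $h$. Put $n=1$ if $\nu<1$ and $n=2$ if $\nu=1$. With $m=d+2$ and $t_i=t_0+ih$, define

$$\eta(t_0,h)=h^{-2\nu}\max_{0\le i,k\le m}|(\Delta_h^2\otimes\Delta_h^n)D(t_i,t_k)|.$$

The functional $f\mapsto\Delta_h^nf(x)$ has norm at most $Ch^\nu$ on $H^r(\mathbb R)$. Since $r<2$, Plancherel's theorem gives $\iint\|\Delta_h^2f(x)\|^2h^{-2-2\nu}dx\,dh\le C\|f\|_{H^r}^2$, also for Hilbert-valued $f$. Hence

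$$\iint\eta^2h^{-2}dt_0\,dh<\infty.\tag{8}$$

If the points $t_i$ lie in $[0,1]$ and $\sum\alpha_i=\sum i\alpha_i=0$, then

$$\sum_{i,k}\alpha_i\alpha_ke(t_i,t_k)=2\Big\|\sum_i\alpha_i\gamma(t_i)\Big\|^2.\tag{9}$$

Case 1. Suppose $\nu<1$ and $t_0,\dots,t_m\in[0,1]$. Put $D_{ik}=h^{-2\nu}D(t_i,t_k)$ and

$$G_{ik}=D_{ik}-D_{i-1,k}-D_{i,k-1}+D_{i-1,k-1}.$$

Neighboring entries of the symmetric matrix $G$ differ by at most $\eta$, so $G_{ik}=-2D_{01}+O(\eta)$. Summing over a square block gives $D_{ik}=(i-k)^2D_{01}+O(\eta)$. By the mean value theorem, the asymptotics of $F'$ and the uniform convergence $g\to0$,

$$c_\nu h^{-2}e(t_i,t_k)=D_{01}\{|i-k|^{4-2\nu}+o(1)\}+O(\eta),\tag{10}$$

uniformly as $h\to0$.

There are $d+3$ points. We can therefore choose a unit vector $(\alpha_i)$ with $\sum\alpha_i=\sum i\alpha_i=0$ and $\sum\alpha_i\gamma(t_i)=0$. Then (9) vanishes. On the other hand, since $2<4-2\nu<4$, there is $c>0$ with

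$$\sum_{i,k}\alpha_i\alpha_k|i-k|^{4-2\nu}=c\int_{\mathbb R}\Big|\sum_k\alpha_k\exp(\mathrm ik\xi)\Big|^2|\xi|^{2\nu-5}d\xi.$$

By compactness, this is bounded away from zero over unit vectors satisfying the first two constraints. So (10) forces $0\le D_{01}\le C\eta$ for small $h$, and then $g(t_i,t_{i+1})\le C\eta$ for $0\le i<m$.

Every short interval in $[0,1]$ is the first or last step of such a block. Thus (8) gives $\iint g^2W<\infty$, and Proposition 2(i) applies.

Case 2. Suppose $\nu=1$. As $\gamma$ is bi-Lipschitz, (4) gives $D(t_i,t_k)=\{-F'(h^2)+O(1)\}e(t_i,t_k)$. Using (9) with the weights $1,-2,1$,

$$w(h)\beta(t_0,t_2)^2\le C\{\eta+g(t_0,t_2)\}.$$

Since $T\in H^{1/2}$, we have $\iint g^2h^{-2}\le\iint gh^{-2}<\infty$. With (8), this gives $\iint\beta^4W<\infty$. □

Write $k(z)=F(\|z\|^2)$ for $z\in\mathbb R^d$ and $k_0(x)=F(x^2)$ for $x\in\mathbb R$. Define

$$\Omega(u,h)=h^{-1}\int_{|v-u|\le2h}\|T(u)-T(v)\|^2dv.$$

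Jensen's inequality and Fubini's theorem give

$$\int_0^1\!\!\int_0^1\Omega(u,h)^2W(h)\,du\,dh\le CA_\nu.\tag{11}$$

**Lemma 2.** *Let $\gamma$ be bi-Lipschitz, $0\le n\le4$ and $0<h\le1$. Suppose $u,v,u_1,\dots,u_n$ lie in an interval of length $2h$, and $|v-u|\ge h/2$. Then*

$$\big|\nabla^nk(\gamma(v)-\gamma(u))[T(u_1),\dots,T(u_n)]-k_0^{(n)}(v-u)\big|\le Ch^{2-n}w(h)\Big\{\Omega(u,h)+\sum_i\Omega(u_i,h)\Big\}.$$

*Proof.* Evaluate $\tau,g,q$ at $(u,v)$ and put $x_i=T(u_i)$. The derivative is a sum of terms $2^jF^{(j)}(q)(v-u)^{2j-n}$, each multiplied by factors $\tau\cdot x_i$ and $x_i\cdot x_l$. Replacing these factors by 1 and $q$ by $(v-u)^2$ gives $k_0^{(n)}(v-u)$. Now

$$1-\tau\cdot x_i=\tfrac12(\|x_i-\tau\|^2+g),\qquad1-x_i\cdot x_l\le\|x_i-\tau\|^2+\|x_l-\tau\|^2.$$

Also $\|x_i-\tau\|^2+g$ is the mean of $\|x_i-T\|^2$ on $[u,v]$, which is at most $2\Omega(u_i,h)$. Likewise $g\le2\Omega(u,h)$. The result follows from (4). □

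**Lemma 3.** *Let $1/2<\nu\le1$ and $\omega(h)=h^{2\nu-3}w(h)^{-2}$. Uniformly in $s\ne s'$,*

$$\int f(t)^2\omega(|t-s|)dt\le C\|f\|_{H^{r-1}}^2,\tag{12}$$

$$\int\frac{f(t)^2\,dt}{(|t-s|+\delta)^{3-2\nu}}\le C\frac{w(\delta)}\delta\int_{|t-s|\le\delta}f^2+C\int w(\rho)^2\{f(t)-f(t')\}^2d\lambda(t,t').\tag{13}$$

*Proof.* Let $c_j>0$ have tail sums $\bar c_j=\sum_{i\ge j}c_i$, and let $x_j\ge0$ have partial sums $X_j$. Summation by parts gives $\sum c_jX_j^2\le2\sum\bar c_jx_jX_j$. Hence $\sum c_jX_j^2\le4\sum\bar c_j^2c_j^{-1}x_j^2$, which is an inequality of Leindler [10].

Let $I_j=[0,1]\cap[s-\ell_j,s+\ell_j]$, where consecutive radii differ by a factor 2. Let $m_j$ and $V_j$ be the mean and variance of $f$ on $I_j$. Then $|m_j-m_{j-1}|^2\le C(V_j+V_{j-1})$. If $\bar c_j^2/c_j\le C\pi_j$ and $\pi_j\asymp\pi_{j-1}$, it follows that

$$\sum_jc_j|I_j|^{-1}\int_{I_j}f^2\le C\Big\{\bar c_0m_0^2+\sum_j\pi_jV_j\Big\}.$$

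For (12), take $\ell_j=2^{-j}$, $c_j=\ell_j\omega(\ell_j)$ and $\pi_j=\ell_j^{2-2\nu}$. For (13), take $\ell_j=2^j\delta$ up to the first $\ell_j\ge1$, $c_j=\ell_j^{2\nu-2}$ and $\pi_j=w(\ell_j)^2\ell_j^{2-2\nu}$. In both cases, write $V_j$ as a double integral and sum over those $j$ with $t,t'\in I_j$. In the second case these satisfy $2\ell_j\ge\rho\ge\varepsilon$. □

**Lemma 4.** *Suppose $\gamma$ is bi-Lipschitz and $A_\nu<\infty$.*

(a) *If $\nu\le1/2$, then $D\in\mathcal M$.*

(b) *If $1/2<\nu\le1$ and*

$$\mu(J)\le C|J|^{2-2\nu}\quad\text{for all intervals }J,\tag{14}$$

*then $D\in\mathcal M$ if and only if $E_\nu<\infty$.*

*Proof.* Off the diagonal, put $M(s,t)=-\nabla^2k(\gamma(t)-\gamma(s))$ and

$$B(s,t)=\partial_s\partial_tD=T(s)^\top M(s,t)T(t)+k_0''(t-s).$$

By Lemma 2, $h^{-2}D$, $h^{-1}\partial_sD$, $h^{-1}\partial_tD$ and $B$ are bounded in modulus by $Cw(h)\{\Omega(s,h)+\Omega(t,h)\}$.

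Choose a smooth $\chi$ supported in $\{1/2\le|x|\le2\}$, with $\sum_{j\ge0}\chi(2^jx)=1$ for $0<|x|\le1$. Put $D_j=\chi(2^j(t-s))D$. By (11), there are $S_j$ with $\sum S_j<\infty$ and

$$\|D_j\|_{L^2}^2\le2^{-4rj}S_j,\qquad\|D_j\|_{H^1\otimes H^1}^2\le2^{4(1-r)j}S_j.$$

If $r<1$, the J-method of interpolation ([2], Chapter 3) puts $D$ in $(L^2,H^1\otimes H^1)_{r,2}$. This space is $\mathcal M$, because $H^r$ is the domain of the $r$th power of a positive operator with domain $H^1$. If $r\ge1$, the supports have bounded overlap, so $\sum D_j$ converges in $H^1\otimes H^1$. This proves (a).

For (b), let $\mathcal B=H^{r-1}\otimes H^{r-1}$. Then $D\in\mathcal M$ if and only if $B\in\mathcal B$. One direction is clear. For the other, let $\tilde D(s,t)=\int_0^s\int_0^tB$, which lies in $\mathcal M$. Since $D$ is symmetric and zero on the diagonal,

$$D(s,t)=\tilde D(s,t)-\{\tilde D(s,s)+\tilde D(t,t)\}/2,$$

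and (F3) applies.

Fix $s,s'$ and define

$$\phi(t)=a\cdot T(t),\qquad\Phi(h)^2=h^{-1}\int_{|v-s|\le2h}\phi(v)^2dv,\qquad Y(s,s')=\int\phi(t)^2(h+\delta)^{2\nu-3}dt.$$

Then

$$|a\cdot\tau(s,t)|\le\Phi(h),\qquad\int_\delta^\infty\Phi(h)^2h^{2\nu-3}dh\le CY.\tag{15}$$

Write $B(s,t)-B(s',t)=N(t)+R(t)$. Here $N(t)=0$ for $h<2\delta$, and for $h\ge2\delta$,

$$\begin{aligned}N(t)&=a^\top M(s,t)T(t)=-2F'(q)\phi(t)-4F''(q)h^2(a\cdot\tau)(\tau\cdot T(t))\\&=\frac d{dt}\Big\{-2F'(q)\int_s^t\phi\Big\}.\end{aligned}\tag{16}$$

Below, $\bar\Omega$ denotes a finite sum of values or averages of $\Omega(u,h)$, taken at points $u=s+\theta(s'-s)$ or $u=t+\theta(t'-t)$ with $0\le\theta\le1$. When the differences between the parameters are held fixed, each such $u$ is a translate of $s$. Therefore $\int\bar\Omega^2ds\le C\int\Omega(u,h)^2du$.

*Step 1.* We show that

$$\iint\big\{R(t)^2+w(\delta)^2\phi(t)^21_{h<2\delta}\big\}(h+\delta)^{1-2\nu}dt\,d\lambda(s,s')\le CA_\nu.\tag{17}$$

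For $h\ge2\delta$,

$$R(t)=\int_{s'}^s\big\{\nabla^3k(\gamma(t)-\gamma(u))[T(u),T(s'),T(t)]-k_0'''(t-u)\big\}du.$$

So $|R|\le C\delta h^{-1}w(h)\bar\Omega$ by Lemma 2. Integrating over $\delta\le h/2$ leaves the weight $W(h)$, and (11) applies.

For $h<2\delta$, use

$$|R|\le|B(s,t)|+|B(s',t)|,\qquad2\phi(t)=\|T(s')-T(t)\|^2-\|T(s)-T(t)\|^2.$$

Each term involves only one of $s,s'$, at a distance $x<3\delta$ from $t$. Integrate out the other one, using $\int_{x/3}^1\delta^{1-4\nu}d\delta\le Cx^{2-4\nu}$ and $\int_{x/3}^1w(\delta)^2\delta^{1-4\nu}d\delta\le CW(x)$. This proves (17).

*Step 2.* We show that $\int Yd\lambda<\infty$ if either $E_\nu<\infty$ or $B\in\mathcal B$. We use $\delta^{2\nu-3}\le w(\delta)/\delta\le w(\delta)^2\delta^{1-2\nu}$.

If $E_\nu<\infty$, apply (13) to $\phi$, noting that $\phi(t)-\phi(t')=a\cdot b$, and use (17).

Suppose $B\in\mathcal B$. Apply (12) to $B(s,\cdot)-B(s',\cdot)$. Since $\omega(h)\le h^{1-2\nu}$, (17) gives $\iint N^2\omega(h)\,dt\,d\lambda<\infty$. For $t=s+h$, let $V(h)=-2F'(q)\int_s^t\phi$, so that $|V(h)|\asymp hw(h)|a\cdot\tau|$. By (16),

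$$V(h)^2\le2V(2\delta)^2+2h\int_{s+2\delta}^{s+h}N^2.$$

The same holds to the left of $s$. Multiply by $h^{-2}\omega(h)$ and integrate, using $\int_x^1\omega(h)dh/h\le C\omega(x)$. This gives

$$\int_{h\ge2\delta}(a\cdot\tau)^2h^{2\nu-3}dt\le C\delta^{2\nu-3}\int_{h<2\delta}\phi^2dt+C\int N^2\omega(h)dt.$$

Finally, (16) gives $|\phi|\le C|N|/w(h)+C|a\cdot\tau|$ for $h\ge2\delta$. With (17), the claim follows.

*Step 3.* Suppose $\int Yd\lambda<\infty$, and put

$$\Box B=B(s,t)-B(s',t)-B(s,t')+B(s',t').$$

We construct $\kappa\asymp w(\rho)$ such that

$$\Box B-\kappa\,a\cdot b\in L^2(\lambda\otimes\lambda).\tag{18}$$

First let $\max(\delta,\varepsilon)\le h/4$, so that $\rho\asymp h$. Take $\kappa=-2F'(q)$. We have

$$\begin{aligned}\Box B={}&a^\top M(s,t)b+a^\top\{M(s,t)-M(s,t')\}T(t')+T(s')^\top\{M(s,t)-M(s',t)\}b\\&+\int_{s'}^s\!\!\int_{t'}^t\big\{\nabla^4k(\gamma(v)-\gamma(u))[T(s'),T(t'),T(u),T(v)]-k_0^{(4)}(v-u)\big\}dv\,du.\end{aligned}$$

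The first term differs from $\kappa\,a\cdot b$ by at most $Ch^{2\nu-2}\Phi(h)\|b\|$. On a shell $\ell\le h<2\ell$, (14) gives $\int\|b\|^2d\lambda(t,t')\le C\ell^{2-2\nu}$. Summing over dyadic shells and using (15), the squared difference has $\lambda(t,t')$-integral at most $CY$.

The second term is $-\int_{t'}^t\nabla^3k(\gamma(v)-\gamma(s))[a,T(t'),T(v)]dv$. Each summand of $\nabla^3k$ contains a factor $\phi(t')$, $\phi(v)$ or $a\cdot\tau(s,v)$. So this term is at most

$$C\varepsilon h^{2\nu-3}\Big\{|\phi(t')|+\varepsilon^{-1}\int_{[t,t']}|\phi|+\Phi(h)\Big\}.$$

For fixed $t'-t$, each point at which $\phi$ is evaluated is a translate of $t$, at distance comparable to $h$ from $s$. As $\int_0^h\varepsilon^{2-2\nu}d\varepsilon\asymp h^{3-2\nu}$, the squared term again has integral at most $CY$. The third term is its mirror image.

The fourth term is at most $C\delta\varepsilon h^{-2}w(h)\bar\Omega$ by Lemma 2. Integrating its square over $\delta,\varepsilon\le h/4$ leaves the weight $W(h)$, so it contributes at most $CA_\nu$.

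Now let $\max(\delta,\varepsilon)>h/4$. By symmetry assume $\delta\le\varepsilon$. Then $\rho\asymp\varepsilon$, and $t,t'$ are both within $5\varepsilon$ of $s$. Take $\kappa=-2F'(\varepsilon^2)$, so that

$$\Box B-\kappa\,a\cdot b=Z(t)-Z(t'),\qquad Z=N+R-\kappa\phi.$$

It suffices to integrate $Z(t)^2$ over $\varepsilon\ge\max(\delta,h/5)$. There (4) gives $|F'(q)-F'(\varepsilon^2)|\le Ch^{2\nu-2}\log(2+\varepsilon/h)$. Hence, by (16),

$$|Z(t)|\le|R(t)|+Cw(\delta)|\phi(t)|1_{h<2\delta}+Ch^{2\nu-2}\{\log(2+\varepsilon/h)|\phi(t)|+\Phi(h)\}1_{h\ge2\delta}.$$

Square and integrate in $t'$ against $\varepsilon^{-2\nu}$. The first two terms give the integrand of (17). The last gives $Ch^{2\nu-3}(\phi^2+\Phi^2)1_{h\ge2\delta}$, whose integral in $t$ is at most $CY$. This proves (18).

*Step 4.* By the symmetry of $B$,

$$\|B\|_{\mathcal B}^2=\|B\|_{L^2}^2+2\iint(N+R)^2dt\,d\lambda+\iint(\Box B)^2d\lambda\,d\lambda.$$

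Suppose that $E_\nu<\infty$ or $B\in\mathcal B$, so that Steps 2 and 3 apply. The first term is finite. So is the second, by (15) to (17) and $w(h)^2\le Ch^{2\nu-3}$. By (18), the third is finite if and only if $\iint w(\rho)^2(a\cdot b)^2d\lambda\,d\lambda<\infty$. By Proposition 2(ii), this holds if and only if $E_\nu<\infty$. □

## Appendix C: Lemma 5

**Lemma 5.** *Let $\gamma\in\mathcal H$ be bi-Lipschitz.*

(a) *If $\nu>1$ and Condition 1 holds, then $D\in\mathcal M$.*

(b) *Let $\nu>0$, and let $H(x,y)$ be defined for $x,y$ in an open ball containing the curve. Suppose $H(x,x)=0$, and that off the diagonal its derivatives of each order $n\ge0$ are bounded by $C_n\|x-y\|^{2\nu+3/2-n}$. Then $H(\gamma(s),\gamma(t))\in\mathcal M$.*

*Proof.* Choose a smooth $\zeta$ supported in $[-1,1]$ with $\sum_i\zeta(x-i)=1$. For $\ell=2^{-j}$ and $0\le i\le2^j$, put

$$\chi_{ji}(s,t)=\chi(2^j(t-s))\zeta(2^js-i),\qquad J=[0,1]\cap[(i-4)\ell,(i+4)\ell].$$

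These cutoffs sum to 1 off the diagonal. It suffices to show that the $\mathcal M$-norms of the resulting pieces are summable.

Map $J$ affinely onto $[0,1]$, and translate and dilate the curve by the same factor. Denote rescaled objects by tildes. Put $\epsilon_J=\inf_c\|\tilde T-c\|_{H^{r-1}}$ if $\nu>1/2$, and $\epsilon_J=0$ otherwise. Scaling, Poincaré's inequality and the bounded overlap of the intervals give

$$\sum_i\epsilon_J^2\le C\ell^{\min(2\nu-2,1)}.\tag{19}$$

Undoing the rescaling, cutting off and extending by zero is an operator of norm at most $C\ell^{-\nu}$ on $\mathcal H$. Its tensor square has norm at most $C\ell^{-2\nu}$. Suppose a piece has the form

$$\ell^{2\nu}\,Z(\tilde s,\tilde t)\,G(\tilde s,\tilde\gamma(\tilde s),\tilde t,\tilde\gamma(\tilde t)),$$

with $Z\in\mathcal M$ and $G$ in a bounded subset of $C_c^\infty$. By (F3) and (F4), its norm is at most $C(1+\epsilon_J)^2\|Z\|_{\mathcal M}$. On the support of $\chi_{ji}$, both the arc and the chord are comparable to $\ell$. So $G$ can always be cut off away from any singularity on the diagonal.

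For (b), each piece has this form with $Z=\ell^{3/2}$. By (19), $\sum_i(1+\epsilon_J)^2\le C/\ell$. Level $j$ thus contributes at most $C2^{-j/2}$.

For (a), use (5). The part $p(q)-p(h^2)$ lies in $\mathcal M$ by (F3). The rest is

$$S(q)-S(h^2)=-e\int_0^1S'\big((1-\theta)h^2+\theta q\big)d\theta.$$

Its pieces have the above form with $Z=(1+j)\tilde e$. If $y'=\tilde T-c$ for a constant vector $c$, then

$$\tilde e(s,t)=(t-s)\int_s^t\|y'\|^2-\|y(t)-y(s)\|^2.$$

Since $r-1>1/2$, the space $H^{r-1}$ is an algebra, and so $\|\tilde e\|_{\mathcal M}\le C\epsilon_J^2$. By (19), the $\epsilon_J$ are bounded and level $j$ contributes at most $C(1+j)2^{-j\min(2\nu-2,1)}$. □

## Appendix D: Proofs of Theorems 1 and 2

### Proof of Theorem 1

By (F1), it suffices to show that $\mathbb P_\gamma\equiv\mathbb P_0$ if and only if Condition 2 holds.

Case 1. Suppose $\nu>1$. Necessity is contained in Proposition 1. Conversely, under Condition 2 the curve is $C^1$ and simple, hence bi-Lipschitz. Apply Lemma 5(a) and Proposition 1.

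Case 2. Suppose $\nu\le1$ and Condition 2 holds. By Proposition 2, $A_\nu<\infty$ and $\gamma$ is bi-Lipschitz. If $\nu>1/2$, then also $E_\nu<\infty$, and (14) follows from $E_\nu\ge w(|J|)^2\mu(J)^2$. Lemma 4 and Proposition 1 give equivalence.

Case 3. Suppose $\nu\le1$ and $\mathbb P_\gamma\equiv\mathbb P_0$. Then $\gamma$ is simple, and $A_\nu<\infty$ by Lemma 1. This settles $\nu<3/4$.

For $\nu\ge3/4$, let $J$ have length $\ell$ and pick $x_0\in\gamma(J)$. Put $f(x)=\ell f_0((x-x_0)/\ell)$, where $f_0\in C_c^\infty$ equals a coordinate function on the unit ball. Then $\|f\|_{H^{\nu+d/2}}^2\le C\ell^{2-2\nu}$, and $(f\circ\gamma)'$ is a coordinate of $T$ on $J$. The boundedness assertion of Proposition 1 therefore gives (14). Lemma 4(b) yields $E_\nu<\infty$. □

### Proof of Theorem 2

Take a closed ball containing the curve in its interior. By Nash's theorem [13], it has a smooth isometric embedding $\iota$ into some $\mathbb R^n$ for the metric $\Sigma_x^{-1}$. The curve $\bar\gamma=\iota\circ\gamma$ satisfies Condition 1. Let $\bar D$ and $\bar g$ be the functions $D$ and $g$ for $\bar\gamma$.

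The increments of the tangents of $\gamma$ and $\bar\gamma$ bound each other, up to constant factors and an additive $C|s-t|$. By (6) and (F4), Condition 2 holds for one curve if and only if it holds for the other.

Put $Q_0(x,y)=\|\iota(x)-\iota(y)\|^2$. The smooth functions $Q,Q_0,\Lambda$ are even in $x-y$ for fixed $x+y$, and $Q,Q_0$ have the same quadratic part. Hence

$$Q-Q_0=O(\|x-y\|^4),\qquad\Lambda-1=O(\|x-y\|^2),\qquad Q\asymp Q_0\asymp\|x-y\|^2.$$

By (5), $K_P-F(Q_0)$ is the sum of the smooth function $\Lambda p(Q)-p(Q_0)=O(\|x-y\|^2)$ and

$$H=(\Lambda-1)S(Q)+(Q-Q_0)\int_0^1S'\big(Q_0+\theta(Q-Q_0)\big)d\theta.$$

This $H$ satisfies the hypothesis of Lemma 5(b). Let $D_P(s,t)=K_P(\gamma(s),\gamma(t))-F(h^2)$. We conclude that

$$D_P-\bar D\in\mathcal M\quad\text{whenever }\gamma\in\mathcal H\text{ is bi-Lipschitz}.\tag{20}$$

If $\nu\le1$, the same decomposition gives $D_P-\bar D=o(h^2w(h))$ for any Lipschitz $\gamma$.

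Next we show that every smooth function is a limit, in $C^\infty$ of the ball, of smooth elements of the RKHS of $K_P$. Let $\varphi_{x,u}$ be the density of $N(x,u\alpha^{-2}\Sigma_x)$. By (1) and Gaussian convolution, as in [14],

$$K_P(x,y)=\int_0^\infty\pi(u)\int_{\mathbb R^d}|\Sigma_x|^{1/4}\varphi_{x,u}(z)\,|\Sigma_y|^{1/4}\varphi_{y,u}(z)\,dz\,du,$$

with $\pi$ positive and continuous. So for $\psi\in C_c^\infty$ and a standard normal vector $\xi$, the RKHS contains

$$x\mapsto|\Sigma_x|^{1/4}\,\epsilon^{-1}\int_\epsilon^{2\epsilon}\mathbb E\,\psi\big(x+\alpha^{-1}u^{1/2}\Sigma_x^{1/2}\xi\big)du.$$

As $\epsilon\to0$, this converges with all derivatives to $|\Sigma_x|^{1/4}\psi(x)$, which proves the claim.

Suppose Condition 2 holds. Theorem 1, Proposition 1 and (20) give $D_P\in\mathcal M$. As in Appendix A, the RKHS of $\mathbb P_\gamma$ is then closed in $\mathcal H$. By the claim and (F4), it contains $f\circ\bar\gamma$ for every $f\in C_c^\infty(\mathbb R^n)$. These functions are dense in $\mathcal H$ by Proposition 1. Hence $\mathbb P_\gamma\equiv\mathbb P_0$ by (F1).

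Conversely, suppose $\mathbb P_\gamma\equiv\mathbb P_0$. Then $\gamma$ is simple and $D_P\in\mathcal M$. By the claim, there is a smooth map $\Psi$, with components in the RKHS of $K_P$, so close to the identity that it is a diffeomorphism of the ball onto its image. Now $\Psi\circ\gamma\in\mathcal H$ by (F1) and (F2), so $\gamma\in\mathcal H$ by (F4). This settles $\nu>1$.

If $\nu\le1$, apply (7) to $D_P$ to get $\bar D=o(h^2w(h))$. Then $\bar g\to0$ uniformly, so $\gamma$ is bi-Lipschitz, and (20) gives $\bar D\in\mathcal M$. By Proposition 1 and Theorem 1, $\bar\gamma$ satisfies Condition 2, and hence so does $\gamma$. Orthogonality in all remaining cases follows from (F1). □
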